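# Capacitated Selfish Routing Beyond Average Travel Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa, Schulz, and Stier-Moses proved that the known bounds on the average travel time of selfish routing survive the introduction of arc capacities, provided that the best equilibrium is selected. We determine how far this extends to the $p$-norm of the travel times in networks with one origin-destination pair. Without capacities, the bound for the average holds for every $p$. With capacities, and with drivers who may keep their place on a full arc when they change routes, the loss is exponential in $p$. For polynomial latencies of degree at most $r\ge1$ with nonnegative coefficients, the worst-case ratio of the best equilibrium to the optimum lies between $\frac p9(2^p/24)^r$ and $2(p+1)(5\cdot2^p)^r$. For linear latencies, it is therefore $\Theta(p\,2^p)$, and we show that it exceeds $4/3$ for every $p>1$.

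The other two equilibrium concepts of that paper behave quite differently. Minimizers of the Beckmann potential can be arbitrarily inefficient for every $p>1$. If drivers may switch only to paths without full arcs, the best equilibrium meets the uncapacitated bound for every $p$, including the maximum travel time.

*Key words:* selfish routing; arc capacities; price of stability; $p$-norm; maximum latency; majorization

## 1. Introduction

In Wardrop's (1952) model of road traffic, all drivers who make the same trip need the same time in equilibrium. The average travel time then describes each of them. Roughgarden and Tardos (2002) proved that, for linear latencies, this average is at most $4/3$ times the optimum. Roughgarden (2003) found the corresponding factor $\alpha(\mathcal L)$ for general families $\mathcal L$ of latency functions. With one origin-destination (OD) pair, the same factor automatically applies to every $p$-norm of the travel times, because the equilibrium treats all drivers alike.

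Correa et al. (2004) added hard arc capacities to the model and considered three nested equilibrium concepts. In a *capacitated user equilibrium*, nobody gains by moving to a path that has spare capacity on all its arcs. Their condition (3.1), which goes back to Bernstein and Smith (1994), also lets drivers retain the full arcs that they already use. We call a flow satisfying this condition a *bundle equilibrium*. It excludes flows, criticized by Marcotte et al. (2004), in which a driver reaches a bottleneck by a needless detour. Finally, a *BMW equilibrium* minimizes the potential of Beckmann et al. (1956) subject to the capacities. The main theorem of Correa et al. states that BMW equilibria are within the factor $\alpha(\mathcal L)$ of the optimal average. For this worst-case guarantee on the best equilibrium, neither the capacities nor the choice of concept matters.

With capacities, however, drivers on the same trip can have different travel times, and a good average can conceal very long journeys. We ask whether the theorem can be strengthened from the average to the $p$-norm. The answer is different for each of the three concepts. The following table gives the worst-case ratio of the best equilibrium to the optimum, for linear latencies and one OD pair.

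| | $p=1$ | $1<p<\infty$ | $p=\infty$ |
|---|---|---|---|
| No capacities | $4/3$ | $4/3$ | $4/3$ |
| Capacitated user equilibrium | $4/3$ | $4/3$ (new) | $4/3$ (new) |
| Bundle equilibrium | $4/3$ | $\Theta(p\,2^p)$ (new) | $\infty$ |
| BMW equilibrium | $4/3$ | $\infty$ (new) | $\infty$ |

Our main result is the lower bound for bundle equilibria. It uses acyclic networks whose latencies are monomials of a common degree. For such latencies, selfish routing is optimal in every $p$-norm when there are no capacities, and BMW equilibria minimize the average when there are. An upper bound shows that the construction is best possible up to a factor that depends only on the degree. Since BMW equilibria are unboundedly inefficient for $p>1$, both of our upper bounds require a new way of selecting an equilibrium.

The closest earlier work concerns the maximum latency in uncapacitated networks. Weitz (2001) observed that bounds for the average carry over when there is one OD pair, and fail when there are several. Roughgarden (2004) and Lin et al. (2011) gave bounds in terms of the network size. Correa et al. (2007) showed that the price of anarchy for the maximum latency is unbounded with several sources, one sink, and linear latencies. Joining their sources to a common origin by capacitated arcs yields the two infinite entries in the last column. From these examples we borrow the idea of letting large flows congest arcs on which a small flow depends. For the maximum latency, the small flow may be arbitrarily small. For a finite $p$, its size enters the objective, and controlling this size is the main difficulty. We know of no earlier bounds for $1<p<\infty$ in the capacitated model.

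Section 2 fixes the notation and gives two small examples. Section 3 contains the lower and upper bounds for bundle equilibria. Capacitated user equilibria and BMW equilibria are treated in §4 and §5, and §6 lists open questions.

## 2. The basic model

Let $D=(N,A)$ be a directed network in which a demand $d>0$ travels from $s$ to $t$, and let $\mathcal P$ be the set of simple $s$-$t$ paths. Arc $a$ has a capacity $c_a\in[0,\infty]$ and a continuous, nondecreasing latency function $\ell_a:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. For $y\in\mathbb R_{\ge0}^{\mathcal P}$, write $|y|:=\sum_Py_P$ and $y_a:=\sum_{P\ni a}y_P$. A flow $f$ is *feasible* if $|f|=d$ and $f_a\le c_a$ for all $a$. We assume that a feasible flow exists. A path $P$ is *used* if $f_P>0$, and an arc $a$ is *saturated* if $f_a=c_a$.

Put $\ell_P(f):=\sum_{a\in P}\ell_a(f_a)$ and $C^f(y):=\sum_P\ell_P(f)y_P$. For $1\le p<\infty$, our objective is
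$$\|f\|_p:=\Big(\sum_{P\in\mathcal P}f_P\,\ell_P(f)^p\Big)^{1/p},$$
and $\|f\|_\infty$ is the largest latency of a used path.

**Definition 2.1.** A feasible flow $f$ is

(i) a *capacitated user equilibrium* if $\ell_P(f)\le\ell_Q(f)$ whenever $P$ is used and $Q$ has no saturated arc;

(ii) a *bundle equilibrium* if $\ell_P(f)\le\ell_Q(f)$ whenever $P$ is used and all saturated arcs of $Q$ belong to $P$;

(iii) a *BMW equilibrium* if it minimizes $\sum_a\int_0^{f_a}\ell_a(z)\,dz$ among feasible flows.

A small bundle of drivers can move from $P$ to $Q$ exactly when all saturated arcs of $Q$ lie on $P$. By continuity and monotonicity, all sufficiently small bundles gain from this move exactly when $\ell_Q(f)<\ell_P(f)$. Thus (ii) is condition (3.1) of Correa et al. (2004). Clearly (ii) implies (i), and they show in their Lemma 3.2 that (iii) implies (ii).

For a family $\mathcal L$, let $\rho^{\rm U}_p(\mathcal L)$, $\rho^{\rm B}_p(\mathcal L)$, and $\rho^{\rm BMW}_p(\mathcal L)$ denote the *prices of stability* of the three concepts. Each is the supremum of $\inf_f\|f\|_p/\inf_x\|x\|_p$ over all instances with latencies in $\mathcal L$ and a positive optimum. Here $f$ ranges over the equilibria and $x$ over the feasible flows.

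As in Correa et al. (2004), $\beta(\mathcal L)$ is the least $\beta\ge0$ such that
$$z\,(\ell(v)-\ell(z))\le\beta\,v\,\ell(v)\qquad\text{for all }\ell\in\mathcal L\text{ and }v,z\ge0, \tag{2.1}$$
and $\alpha(\mathcal L):=(1-\beta(\mathcal L))^{-1}$. For *linear* latencies $qz+b$ with $q,b\ge0$, one has $\alpha=4/3$. Their Theorem 3.6 states that $\|f\|_1\le\alpha(\mathcal L)\|x\|_1$ for every BMW equilibrium $f$ and every feasible $x$. Without capacities, all used paths of $f$ are equally long, so Hölder's inequality gives
$$\|f\|_p=d^{1/p-1}\|f\|_1\le\alpha(\mathcal L)\,d^{1/p-1}\|x\|_1\le\alpha(\mathcal L)\|x\|_p. \tag{2.2}$$
A single capacitated arc suffices to destroy this inequality.

**Proposition 2.2.** *There is a four-node instance with linear latencies and one finite capacity that has a feasible flow $x$ with $\|f\|_p>\frac43\|x\|_p$ for every bundle equilibrium $f$ and every $p>1$.*

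*Proof.* The nodes are $s,v,w,t$, and $d=1$. Two parallel arcs with latencies $z$ and $1$ lead from $s$ to $v$. Two parallel arcs with latencies $2z$ and $1$ lead from $v$ to $w$, and another such pair leads from $w$ to $t$. The arc $(v,t)$ has latency $0$ and capacity $1/2$.

In a bundle equilibrium, $(v,t)$ is saturated, since otherwise the drivers who pass through $w$ would switch to it. No arc of constant latency $1$ is used, since its parallel arc would then be strictly faster. Hence half of the drivers need time $1$, and the other half need time $3$.

In $x$, half of the drivers take the constant arc to $v$ and then $(v,t)$, which takes time $1$. The others take the variable arc to $v$ and split evenly between the two routes through $w$ that contain exactly one constant arc. They need time $\frac12+\frac12+1=2$. The ratio is $((1+3^p)/(1+2^p))^{1/p}$, or $3/2$ for $p=\infty$. It exceeds $4/3$ because $3^p+9^p>4^p+8^p$ by strict convexity. □

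We restrict ourselves to one OD pair because (2.2) has no analog for two pairs, even without capacities. To see this, take arcs $(u_i,w_i)$ with latency $z$ for $1\le i\le n$. Add zero-latency arcs $(s,u_i)$, $(w_i,t)$, and $(w_i,u_{i+1})$, as well as an arc $(s,t)$ of latency $1$. Send $n$ units from $s$ to $t$ and $\varepsilon$ units from $u_1$ to $w_n$.

The equilibrium uses $(s,t)$, since otherwise some drivers of the first pair would need time at least $1+\varepsilon$. Every arc $(u_i,w_i)$ therefore has latency at least $1$, and $\|f\|_p^p\ge\varepsilon n^p$. Routing the first pair entirely on $(s,t)$ gives $\|x\|_p^p=n+\varepsilon(\varepsilon n)^p$. For $p>1$, the resulting lower bound on the ratio tends to $1/\varepsilon$ as $n\to\infty$.

## 3. Bundle equilibria

Let $\mathcal M_r$ be the family of monomials $qz^r$ with $q\ge0$. Let $\mathcal L_r$ consist of all latency functions with $\ell(cz)\ge c^r\ell(z)$ for $c\in[0,1]$ and $z\ge0$. This is the family in Corollary 4.4 of Correa et al. (2004). It contains $\mathcal M_r$ and all polynomials of degree at most $r$ with nonnegative coefficients.

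**Theorem 3.1.** *For all real $p\ge1$ and $r\ge1$,*
$$\frac p9\Big(\frac{2^p}{24}\Big)^r\ \le\ \rho_p^{\rm B}(\mathcal M_r)\ \le\ \rho_p^{\rm B}(\mathcal L_r)\ \le\ 2(p+1)\,(5\cdot2^p)^r.$$
*The lower bound holds for acyclic networks in which only arcs leaving $s$ or entering $t$ have finite capacity.*

### 3.1. Instances in which all bundle equilibria are inefficient

We build the network recursively from *modules*. Each module has its own population of drivers and its own road, called its spine. If every population stays on its own spine, then, for large $p$, all but the shortest trips are fast. However, the children of a module can use the two halves of its spine as shortcuts, and they congest it. Equilibrium travel times thereby double from one generation to the next. The $p$-norm weighs such a doubling by $2^p$, so the children can be about $2^p$ times as numerous as their parent. A graded family of about $p$ children on each half yields the additional factor $p$.

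Set $n:=\lceil p\rceil$ and $\kappa:=2^p/12$. We will use the estimate
$$\sum_{i=1}^n\Big(\frac in\Big)^{p/2}\le1+\int_0^n\Big(\frac zn\Big)^{p/2}dz=1+\frac{2n}{p+2}<3. \tag{3.1}$$

A module has a *height* $k\in\{0,1,\dots\}$, a *length* $\lambda>0$, and a *mass* $m>0$. Its *spine* is a directed path from an *entry* node $u_0$ to an *exit* node $w_0$, with a distinguished *middle arc*. The module comes with arcs $(s,u_0)$ and $(w_0,t)$ of latency zero and capacity $m$. All other arcs are uncapacitated, and the spines of different modules are node-disjoint.

If $k=0$, the spine consists of the middle arc $(u_0,w_0)$ alone. Its latency is $\lambda(2z/m)^r$.

If $k\ge1$, the spine is $u_0,u_1,\dots,u_n,w_n,\dots,w_1,w_0$. The middle arc $(u_n,w_n)$ has latency zero. For $1\le i\le n$, let
$$\lambda_i:=\frac{i\lambda}{2n},\qquad m_i:=\kappa m\Big(\frac ni\Big)^{p/2},$$
and give both $(u_{i-1},u_i)$ and $(w_i,w_{i-1})$ the latency
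$$\frac{\lambda}{2n}\Big(\frac{2z}{m_i}\Big)^r. \tag{3.2}$$
For each $i$, the module has a *left child* $L_i$ and a *right child* $R_i$. Both are modules of height $k-1$, length $\lambda_i$, and mass $m_i$. Each child is attached by two zero-latency *connectors*:

- for $L_i$, one from its entry to $u_0$, and one from $u_i$ to its exit;
- for $R_i$, one from its entry to $w_i$, and one from $w_0$ to its exit.

The instance consists of a *root* module of length $1$, mass $1$, and height $k$ to be chosen, together with all its descendants. The demand is the total mass of all modules. Consequently, every feasible flow saturates all arcs leaving $s$ and all arcs entering $t$.

The network is acyclic. Indeed, a topological order lists $s$, then the entry nodes by increasing height, then the interior nodes of each spine in their order, then the exit nodes by decreasing height, and finally $t$.

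**Lemma 3.2.** *Let $f$ be feasible, and let $M$ be a module of mass $m$.*

(a) *Every $s$-$t$ path that contains the middle arc of $M$ contains its whole spine.*

(b) *The two connectors attaching $M$ to its parent carry the same flow $b$, and the middle arc of $M$ carries $m-b$. The middle arc of the root carries one unit.*

*Proof.* Each of $u_1,\dots,u_n$ has just one incoming arc, and each of $w_1,\dots,w_n$ has just one outgoing arc. This proves (a).

For (b), consider the spine nodes of $M$ and of all its descendants. This set receives as much flow from $s$ as it sends to $t$. The only other arcs that cross its boundary are the two connectors of $M$, one in each direction. They therefore carry equal flow.

Now consider the spine nodes of $M$ that precede the middle arc, together with the nodes of the left children and their descendants. This set receives $m$ more units from $s$ than it sends to $t$. The only other arcs that cross its boundary are the middle arc and, unless $M$ is the root, the connector from $u_0$ to the parent. Both leave the set, so their flows add up to $m$. □

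**Lemma 3.3.** *Let $f$ be a bundle equilibrium, and let $M$ be a module of length $\lambda$ and mass $m$. If the middle arc of $M$ carries at least $m/2$, then the spine of $M$ has latency at least $\lambda$.*

*Proof.* We use induction on the height. The claim is immediate for height zero. Otherwise, let $\delta_i$ be the latency of the part of the spine from $u_0$ to $u_i$. We show that $\delta_i\ge\lambda_i$ by induction on $i$, starting from $\delta_0=\lambda_0:=0$.

Suppose first that the middle arc of $L_i$ carries at least $m_i/2$. Then the spine of $L_i$ has latency at least $\lambda_i$, and by Lemma 3.2(a) it is part of a used path. In that path, replace the spine of $L_i$ by the detour that takes the connector to $u_0$, follows the spine of $M$ to $u_i$, and takes the connector to the exit of $L_i$. The result is a path because the network is acyclic. The detour is uncapacitated and has latency $\delta_i$. Definition 2.1(ii) now gives $\delta_i\ge\lambda_i$.

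Suppose next that the middle arc of $L_i$ carries less than $m_i/2$. By Lemma 3.2(b), the connector leaving $u_i$ carries more than $m_i/2$. All this flow arrives on $(u_{i-1},u_i)$. By (3.2), we obtain $\delta_i\ge\delta_{i-1}+\lambda/(2n)\ge\lambda_i$.

The same argument applies to the part of the spine from $w_i$ to $w_0$, with $R_i$ in place of $L_i$. In the second case, the flow on the connector entering $w_i$ must continue on $(w_i,w_{i-1})$. Each half of the spine thus has latency at least $\lambda_n=\lambda/2$. □

*Proof of the lower bound in Theorem 3.1.* By Lemmas 3.2 and 3.3, every bundle equilibrium $f$ sends one unit along the spine of the root, and that spine has latency at least $1$. Hence $\|f\|_p\ge1$.

Let $x$ route the mass of every module from $s$ along that module's own spine to $t$. This flow is feasible and uses no connector. The drivers of a module of height zero need time $2^r\lambda$. By (3.1) and $r\ge1$, those of any other module need time
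$$2\sum_{i=1}^n\frac{\lambda}{2n}\Big(\frac{2m}{m_i}\Big)^r=\frac\lambda n\Big(\frac2\kappa\Big)^r\sum_{i=1}^n\Big(\frac in\Big)^{rp/2}\le\theta\lambda,\qquad\text{where }\theta:=\frac3n\Big(\frac{24}{2^p}\Big)^r.$$

Call $m\lambda^p$ the *weight* of a module. Again by (3.1), its children have total weight
$$2\sum_{i=1}^nm_i\lambda_i^p=\frac{2\kappa}{2^p}\,m\lambda^p\sum_{i=1}^n\Big(\frac in\Big)^{p/2}\le\frac12\,m\lambda^p.$$
The modules $j$ generations below the root therefore have total weight at most $2^{-j}$, and
$$\|x\|_p^p\le\theta^p\sum_{j=0}^{k-1}2^{-j}+2^{rp}\,2^{-k}.$$
Choose $k$ so large that $2^{rp-k}\le\theta^p$. Then $\|x\|_p^p\le3\theta^p$, and
$$\frac{\|f\|_p}{\|x\|_p}\ge\frac1{3\theta}\ge\frac p9\Big(\frac{2^p}{24}\Big)^r.\qquad\square$$

The demand in this example equals the maximum flow value, but this is not essential. Add an uncapacitated arc $(s,t)$ with latency $Bz^r$. Suppose that, for arbitrarily large $B$, there were bundle equilibria of norm at most $1-\varepsilon$. Their flow on the new arc would tend to zero, so a limit point would be feasible in the original network. Lemma 3.3 uses only deviations to uncapacitated detours, and the corresponding inequalities pass to the limit. The limit point would thus have norm at least $1$, a contradiction.

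### 3.2. The $p$-equilibrium

For the upper bound, we select an equilibrium through a variational inequality with nonadditive path costs. Such costs were studied in traffic assignment by Gabriel and Bernstein (1997). We rely on the following theorem of Hartman and Stampacchia (1966): if $X\subseteq\mathbb R^j$ is nonempty, compact, and convex, and $G:X\to\mathbb R^j$ is continuous, then some $\xi\in X$ satisfies $\langle G(\xi),\xi'-\xi\rangle\ge0$ for all $\xi'\in X$.

Applied to the set of feasible flows, it yields a feasible flow $f$ with
$$\sum_Pf_P\,\ell_P(f)^p\le\sum_Py_P\,\ell_P(f)^p\qquad\text{for all feasible }y. \tag{3.3}$$
We call such a flow a *$p$-equilibrium*. For $p=1$, these are the BMW equilibria (Correa et al. 2004, Lemma 3.3). Every $p$-equilibrium is a bundle equilibrium, because a feasible shift of flow to a strictly shorter path would contradict (3.3).

Fix a $p$-equilibrium $f$. For a path or walk $W$, let $\ell_W$ be its length with respect to the arc lengths $\ell_a(f_a)$, counted with multiplicity. Put $F:=\|f\|_p^p$.

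By (3.3), $f$ solves a linear program with costs $\ell_P^p$. Following Hearn (1980), we regard the dual variables of the capacity constraints as tolls. Duality provides a number $\Lambda$ and tolls $\gamma_a\ge0$, which vanish on unsaturated arcs, such that
$$\ell_P^p+\gamma(P)\ge\Lambda\quad\text{for all }P\in\mathcal P,\text{ with equality if }P\text{ is used}. \tag{3.4}$$
Here $\gamma(P):=\sum_{a\in P}\gamma_a$. The inequality extends to $s$-$t$ walks, since every such walk contains an $s$-$t$ path. If $x$ is feasible, then $\gamma_ax_a\le\gamma_af_a$ for all $a$, and so
$$F=\Lambda d-\sum_a\gamma_af_a\le\sum_{Q\in\mathcal P}x_Q\,(\Lambda-\gamma(Q)). \tag{3.5}$$

The direct estimate $\Lambda-\gamma(Q)\le\ell_Q^p$ is too weak, because $Q$ may cross many arcs that different drivers have congested. We will instead divide $Q$ among those drivers, as in a relay.

Let $a_1,\dots,a_J$ be arcs of $Q$, listed in their order along $Q$, with repetitions allowed. Let $v_j$ be the head of $a_j$, and let $P_j$ be a used path that contains $a_j$. Put $v_0:=s$ and $v_{J+1}:=t$. For $0\le j\le J$, the *relay walk* $W_j$ follows $P_j$ from $s$ to $v_j$, then $Q$ to $v_{j+1}$, and then $P_{j+1}$ to $t$. The first part is empty for $j=0$, and the last part is empty for $j=J$.

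**Lemma 3.4.** *For any such choice, $\Lambda-\gamma(Q)\le\sum_{j=0}^J\ell_{W_j}^p$.*

*Proof.* Counted with multiplicity, the relay walks contain the same arcs as $Q,P_1,\dots,P_J$. Moreover, $\gamma(P_j)\le\Lambda$ by the equality in (3.4). Hence
$$(J+1)\Lambda\le\sum_{j=0}^J\big(\ell_{W_j}^p+\gamma(W_j)\big)\le\sum_{j=0}^J\ell_{W_j}^p+\gamma(Q)+J\Lambda.\qquad\square$$

### 3.3. The efficiency of $p$-equilibria

The next result completes the proof of Theorem 3.1.

**Theorem 3.5.** *If all latencies belong to $\mathcal L_r$, then every $p$-equilibrium $f$ and every feasible flow $x$ satisfy $\|f\|_p\le2(p+1)(5\cdot2^p)^r\|x\|_p$.*

*Proof.* Let $K:=5\cdot2^p$. Call an arc $a$ *heavy* if $f_a>Kx_a$ and $\ell_a(f_a)>0$, and *light* otherwise. By the definition of $\mathcal L_r$,
$$\ell_a(f_a)\le K^r\ell_a(x_a)\qquad\text{for every light arc }a. \tag{3.6}$$
For a heavy arc $a$ and a path $P\ni a$, we have $\ell_P>0$, and we define
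$$\mu_{a,P}:=\frac{(p+1)f_P}{f_a\,\ell_P},\qquad\mu_a:=\sum_{P\ni a}\mu_{a,P}>0.$$

*Random relays.* Regard every arc $a$ as a segment of length $\ell_a(f_a)$. Traverse a path $Q$ with a counter that starts at zero, grows at rate $\mu_a$ per unit length on each heavy arc $a$, and stays constant on light arcs. Draw $U$ uniformly from $(0,1)$, and cut $Q$ wherever the counter reads $U,U+1,U+2,\dots$. Almost surely, the cuts are finitely many interior points of heavy arcs.

For each cut, independently choose a *partner*: if the cut lies on $a$, take the path $P\ni a$ with probability $\mu_{a,P}/\mu_a$. A subsegment of $a$ of length $\delta$ then contains, in expectation, $\mu_{a,P}\,\delta$ cuts with partner $P$.

Apply Lemma 3.4 to the arcs containing the cuts and to their partners. The cuts divide $Q$ into pieces numbered $0,\dots,J$. Let $h_j$ and $l_j$ be the lengths of the heavy and light portions of piece $j$. Let $\pi_j$ be the length of $P_j$ before the $j$th cut, and let $\sigma_j$ be its length after that cut. With $\pi_0=\sigma_{J+1}=0$, we have
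$$\ell_{W_j}=\pi_j+\sigma_{j+1}+h_j+l_j.$$
Convexity gives $(\sum_ib_i)^p\le\sum_i\eta_i^{1-p}b_i^p$ for $b_i\ge0$ and positive weights $\eta_i$ of sum one. We take the weight $p/(2p+2)$ for each of the first two terms and $1/(2p+2)$ for each of the last two. Since $(1+1/p)^{p-1}\le e$,
$$\ell_{W_j}^p\le e\,2^{p-1}\big(\pi_j^p+\sigma_{j+1}^p\big)+(2p+2)^{p-1}\big(h_j^p+l_j^p\big). \tag{3.7}$$
We now sum each term over $j$, take expectations, and sum over $Q$ with weights $x_Q$.

*The partners.* For a point $z$ on $P$, let $\pi_P(z)$ be the length of $P$ before $z$. Because $x_a/f_a\le1/K$ on heavy arcs,
$$
\begin{aligned}
\sum_Qx_Q\,\mathbb E\sum_j\pi_j^p&=\sum_{a\text{ heavy}}x_a\sum_{P\ni a}\mu_{a,P}\int_a\pi_P(z)^p\,dz\\
&\le\frac1K\sum_{P:\,\ell_P>0}f_P\,\frac{p+1}{\ell_P}\int_0^{\ell_P}z^p\,dz=\frac FK.
\end{aligned}\tag{3.8}
$$
The same bound holds with $\sigma$ in place of $\pi$.

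*The heavy portions.* Let $H_j$ be the heavy portion of piece $j$, and view $\mu$ as a function on it. By the choice of the cuts, $\int_{H_j}\mu\le1$. Hölder's inequality yields
$$h_j^p\le\Big(\int_{H_j}\mu\Big)^{p-1}\int_{H_j}\mu^{1-p}\le\int_{H_j}\mu^{1-p}.$$
Jensen's inequality for the convex function $z^{1-p}$ gives
$$\mu_a^{1-p}\le(p+1)^{1-p}\sum_{P\ni a}\frac{f_P}{f_a}\,\ell_P^{p-1}.$$
Using $x_a/f_a\le1/K$ once more, we obtain
$$\sum_Qx_Q\,\mathbb E\sum_jh_j^p\le\sum_{a\text{ heavy}}x_a\,\ell_a(f_a)\,\mu_a^{1-p}\le(p+1)^{1-p}\,\frac FK. \tag{3.9}$$

*The light portions.* By (3.6), we have $\sum_jl_j^p\le(\sum_jl_j)^p\le K^{rp}\ell_Q(x)^p$. Hence
$$\sum_Qx_Q\,\mathbb E\sum_jl_j^p\le K^{rp}\|x\|_p^p. \tag{3.10}$$

Combining (3.5), Lemma 3.4, and (3.7)–(3.10) gives
$$F\le\frac{(2e+1)\,2^{p-1}}K\,F+(2p+2)^{p-1}K^{rp}\|x\|_p^p.$$
The coefficient of $F$ on the right is $(2e+1)/10<3/4$. As $4\le2p+2$, it follows that $F\le(2p+2)^pK^{rp}\|x\|_p^p$. □

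The base $2$ has the same origin in both bounds. A spine of §3.1 is as long as the trips of two children together, and a relay walk combines parts of two equilibrium paths.

## 4. Capacitated user equilibria

Under the broadest of the three concepts, the theorem of Correa et al. (2004) extends to every $p$-norm without loss. We prove this in the stronger form of approximate majorization, a notion studied by Goel and Meyerson (2006), among others. For $0\le\tau\le d$, let
$$T_\tau(f):=\max\{C^f(y):\ 0\le y\le f,\ |y|=\tau\}$$
be the total travel time of the slowest $\tau$ units of $f$. Inequalities between flows are meant path by path.

Starting from an arbitrary feasible flow $x$, we first find an equilibrium in which drivers have abandoned only paths whose latency reaches a common threshold.

**Lemma 4.1.** *For every feasible flow $x$, there are a number $L$ and a feasible flow $f=h+g$, with $0\le h\le x$ and $g\ge0$, such that*

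(a) *$\ell_P(f)\le L$ if $f_P>0$;*

(b) *$\ell_P(f)\ge L$ if $h_P<x_P$;*

(c) *$\ell_P(f)\ge L$ if $P$ has no saturated arc.*

*In particular, $f$ is a capacitated user equilibrium.*

*Proof.* Let $(h,g,L)$ range over the box given by $0\le h_P\le x_P$, $0\le g_P\le d+1$, and $-1\le L\le\bar L$. Here $\bar L$ exceeds all values of $\ell_P(h+g)$ that occur for such $h$ and $g$. Write $f=h+g$. Define a continuous map $G$ whose components for $h_P$, $g_P$, and $L$ are, respectively,
$$\ell_P(f)-L,\qquad\max\Big\{\ell_P(f)-L,\ \max_{a\in P}(f_a-c_a)\Big\},\qquad|f|-d.$$
Take a point given by the Hartman–Stampacchia theorem. At this point, a variable is at its lower bound if its component of $G$ is positive, and at its upper bound if that component is negative.

If $|f|>d$, then $L=-1$, which forces $h=g=0$. If $|f|<d$, then $L=\bar L$, which forces $h=x$. Both are contradictions, so $|f|=d$.

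If $g_P>0$, the component of $g_P$ is nonpositive, and all arcs of $P$ respect their capacities. An arc with $g_a=0$ has $f_a\le x_a\le c_a$. Thus $f$ is feasible. Properties (a) and (b) follow directly from the signs of the components. Finally, $g_P\le d<d+1$, so the component of $g_P$ is nonnegative. This gives (c). □

**Theorem 4.2.** *Let the latencies belong to a family $\mathcal L$ with $\beta(\mathcal L)<1$. For every feasible flow $x$, there is a capacitated user equilibrium $f$ such that*
$$T_\tau(f)\le\alpha(\mathcal L)\,T_\tau(x)\qquad\text{for all }\tau\in[0,d].$$

*Proof.* Write $\beta=\beta(\mathcal L)$ and $\alpha=\alpha(\mathcal L)$. Inequality (2.1) remains valid in the presence of a background flow $b\ge0$:
$$z\,\big(\ell(b+v)-\ell(b+z)\big)\le\beta\,v\,\ell(b+v)\qquad\text{for }v,z\ge0. \tag{4.1}$$
This is trivial if $z\ge v$. If $z<v$, it follows from (2.1) at $b+v$ and $b+z$, since $z/v\le(b+z)/(b+v)$.

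Take $f=h+g$ and $L$ from Lemma 4.1. Let $\bar h:=x-h$ and $\omega:=|\bar h|=|g|$.

Consider first $\tau\ge\omega$, and let $y$ attain $T_\tau(f)$. The pathwise minimum of $y$ and $h$ has value at least $\tau-\omega$. We can therefore choose a nonnegative $h'\le\min\{y,h\}$ with $|h'|=\tau-\omega$. Put $S:=\omega L+C^f(h')$. Properties (a) and (b) give
$$T_\tau(f)\le S,\qquad C^f(g+h')\le S,\qquad S\le C^f(\bar h+h').$$
On each arc, apply (4.1) with $b=h_a-h'_a$, $v=g_a+h'_a$, and $z=\bar h_a+h'_a$. Then $b+v=f_a$ and $b+z=x_a$. Summing over the arcs yields
$$C^f(\bar h+h')\le C^x(\bar h+h')+\beta\,C^f(g+h').$$
Since $\bar h+h'\le x$ and $|\bar h+h'|=\tau$, we conclude that $S\le T_\tau(x)+\beta S$. Hence $T_\tau(f)\le S\le\alpha T_\tau(x)$.

The case $\tau=\omega$ also shows that $\omega L\le\alpha T_\omega(x)$. For $\tau<\omega$, it follows that
$$T_\tau(f)\le\tau L\le\alpha\,\frac\tau\omega\,T_\omega(x)\le\alpha\,T_\tau(x).\qquad\square$$

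**Corollary 4.3.** *For all $1\le p\le\infty$, one has $\rho_p^{\rm U}(\mathcal L)\le\alpha(\mathcal L)$. Equality holds if $\mathcal L$ contains the constant functions.*

*Proof.* For the inequality, we may assume that $\alpha<\infty$. Given $x$, let $f$ be as in Theorem 4.2. Taking $\tau=d$ settles $p=1$. Dividing by $\tau$ and letting $\tau\to0$ settles $p=\infty$. For every $\zeta\ge0$,
$$\sum_Pf_P(\ell_P(f)-\zeta)^+=\max_\tau\{T_\tau(f)-\zeta\tau\}\le\max_\tau\{\alpha T_\tau(x)-\zeta\tau\}=\sum_Px_P(\alpha\ell_P(x)-\zeta)^+.$$
For $1<p<\infty$, the identity $z^p=p(p-1)\int_0^\infty\zeta^{p-2}(z-\zeta)^+d\zeta$ then gives $\|f\|_p\le\alpha\|x\|_p$.

For tightness, we repeat the standard two-arc example in series. Take $\ell\in\mathcal L$ and $v>0$ with $\ell(v)>0$, and let $z=jv/n$ for integers $0\le j\le n$, $n\ge1$. Join $n$ pairs of uncapacitated parallel arcs in series. Each pair has one arc with latency function $\ell$ and one with constant latency $\ell(v)$. With demand $v$, every driver needs time $n\ell(v)$ in equilibrium.

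Now split the demand into $n$ equal groups. Let group $i$ take the arc with latency function $\ell$ in the pairs $i,\dots,i+j-1$ modulo $n$, and the constant arc elsewhere. Every driver then needs time
$$j\ell(z)+(n-j)\ell(v)=n\ell(v)\Big(1-\frac{z(\ell(v)-\ell(z))}{v\ell(v)}\Big).$$
By continuity, the last fraction can be made arbitrarily close to $\beta(\mathcal L)$. □

## 5. BMW equilibria

It remains to show that the equilibria used by Correa et al. (2004) could not have given either upper bound. This is already the case for constant latencies, which form the family $\mathcal M_0$.

**Proposition 5.1.** *For all $r\ge0$ and $1<p\le\infty$, one has $\rho_p^{\rm BMW}(\mathcal M_r)=\infty$.*

*Proof.* Let the demand be an integer $n\ge2$. For $1\le i\le n$, take arcs $(s,u_i)$ and $(w_i,t)$ of latency zero and capacity one. Add uncapacitated arcs $(u_i,w_i)$ of latency $z^r$, arcs $(u_{i+1},w_i)$ of latency zero for $i<n$, and an arc $(u_1,w_n)$ of latency $(n-1)z^r$.

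A feasible flow is determined by the amount $\xi\in[0,1]$ on $(u_1,w_n)$. Every arc $(u_i,w_i)$ then carries $1-\xi$. The potential is proportional to $n(1-\xi)^{r+1}+(n-1)\xi^{r+1}$, which is strictly decreasing on $[0,1/2]$. A BMW equilibrium $f$ therefore has $\xi\ge1/2$, and $\|f\|_p\ge(n-1)2^{-r-1}$. The flow with $\xi=0$ has norm $n^{1/p}$. The ratio is unbounded as $n\to\infty$. □

## 6. Conclusion

For the average travel time, the three equilibrium concepts of Correa et al. (2004) share one guarantee, and capacities do not affect it. For $1<p<\infty$, linear latencies, and one OD pair, they have three different prices of stability. The uncapacitated guarantee survives if drivers who change routes must give up all saturated arcs. If they may keep those arcs, the best equilibrium loses a factor of order $p\,2^p$ in the worst case. If the equilibrium is selected by minimizing the potential, no finite guarantee remains.

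Several questions remain open. The two bounds in Theorem 3.1 differ by a factor that is independent of $p$ up to a constant but exponential in $r$, and we do not know the exact value even for $p=2$ and linear latencies. The networks of §3.1 are large, so it would be useful to have bounds in terms of the number of capacitated arcs. Finally, the equilibria of §3.2 and §4 come from an existence theorem, and we do not know whether equilibria of comparable quality can be computed in polynomial time.
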